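# Conditional Inference on the TSLS Estimand: Validity and Optimal Power with Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vestre (2026) tests hypotheses on the TSLS estimand under weak instruments and heterogeneous effects by pairing a likelihood ratio statistic with a pretest. That result needs an asymptotically Kronecker covariance matrix and carries no optimality guarantee. This paper derives conditional critical values that are valid for every covariance matrix, without a pretest or sample splitting. The resulting test is efficient under a strong signal, and its confidence set has the largest possible worst-case probability of being bounded. In Vestre's Gaussian model the p-value is a noncentral chi-squared probability. In that model, a one-sided version attains the invariant power envelope whenever the signal, the number of instruments or the degree of endogeneity becomes extreme, in any combination.

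## 1. Introduction

Take an instrumental variables regression with one endogenous regressor and $d\ge2$ instruments, scaled to have identity Gram matrix. Let $\delta$ and $\gamma$ be the reduced-form and first-stage coefficients. We wish to test a hypothesis on the two-stage least squares (TSLS) estimand,
$$
\mathcal H_0:\ \beta=\beta_0,\qquad \beta\equiv\frac{\gamma'\delta}{\gamma'\gamma}.
$$
The instruments may be weak. Treatment effects may be heterogeneous, so $\delta$ need not be proportional to $\gamma$. The tests of Anderson and Rubin (1949), Kleibergen (2002) and Moreira (2003) impose that proportionality and can overreject without it.

Vestre (2026) writes the null as the cone
$$
\gamma'(\delta-\beta_0\gamma)=0 \tag{1}
$$
and introduces the associated TSLS likelihood ratio (TLR) statistic. Under assumptions that make the covariance of the coefficient estimators asymptotically Kronecker, the null law depends on an endogeneity parameter $\varrho$ and a signal parameter $\xi$. The main result of that paper, Proposition TS, obtains a valid test by maximizing the critical value over a confidence interval for $\xi$.

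This paper starts from the fact that the cone (1) is a union of $d$-dimensional linear subspaces. Given a subspace containing the truth, one could condition on the projection of the data onto it. The subspace is unknown, but the conditional problem can be bounded using a single unobserved scalar. The TLR statistic gives a useful bound when this scalar is large, and the sample version of (1) gives one when it is small. Combining them yields four results.

1. **Validity for every covariance matrix.** The tests have level $\alpha$ in the Gaussian model. They are uniformly asymptotically valid under moment and nonsingularity conditions alone (Proposition UV).
2. **A closed form.** In Vestre's model the two steps are replaced by one noncentral chi-squared probability (Proposition CF).
3. **Optimality properties for every covariance matrix.** The basic tests are efficient under a strong signal (Proposition SS). The confidence set is bounded when the level-$\alpha$ first-stage $F$ test rejects, and no valid procedure does better in the worst case (Proposition BC).
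4. **The power envelope.** In Vestre's model, one test with finite-sample level $\alpha$ attains the one-sided invariant power envelope uniformly as $\xi+d/(1-\varrho^2)\to\infty$ (Proposition PE). Along some sequences its power tends to $0.80$, while that of the signed two-step test is at most $0.51$ in the limit.

The fourth result concerns the Gaussian model with Kronecker covariance, and our sampling results keep $d$ fixed. We do not claim higher power than earlier tests at every parameter value.

**Literature.** The closest work besides Vestre (2026) is Ding and Yap (2026). They give two score tests for the same hypothesis under arbitrary heteroskedasticity, both with a Bonferroni first step. One splits the sample, and matches the Wald test under strong identification if its first-step level vanishes slowly enough. The other uses a convex ordering bound and lengthens the 95% interval by about 20%. Our basic tests match the Wald test with neither a split nor a first step. We share their normalization of the coefficients.

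Yap (2025) proves that a score test is asymptotically optimal among unbiased tests based on leave-one-out invariants when instruments are many or strong. The normal-limit case of Proposition PE parallels that result. Yap's analysis excludes a fixed number of weak instruments. Our test remains valid there, and is optimal there as $|\varrho|\to1$. Kleibergen and Zhan (2025) treat a different estimand. Bei and Navjeevan (2026) study minimum distance inference near a degenerate gradient.

Several ingredients are borrowed. Conditioning on a projection is due to Moreira (2003), and rejecting a union by rejecting each member is the intersection-union principle (Berger, 1982). Andrews and Mikusheva (2016) bound minimum distance statistics by distances to spheres, using a curvature bound that fails at the vertex of (1). Guggenberger, Kleibergen and Mavroeidis (2019) obtain data-dependent critical values without a pretest in a subvector problem. The trimming used for many instruments is a conditional form of the device of Berger and Boos (1994). Our bound on unbounded confidence sets follows the reasoning of Dufour (1997) and Andrews, Marmer and Yu (2019).

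**Roadmap.** Section 2 gives the model and its geometry. Section 3 identifies two shortcomings of the two-step test. Section 4 constructs the conditional tests and states their properties. Section 5 closes, and Appendix A contains the proofs.

## 2. Set-up and Notation

**Fundamentals.** The observations $(Y_i,D_i,Z_i)$ are i.i.d. with law $P$. As in Vestre (2026), any covariates have been projected off. Our tests are invariant to nonsingular linear transformations of $Z_i$ (Appendix A.2), so we set $\mathbb E[Z_iZ_i']=I_d$ without loss. Put $\delta=\mathbb E[Z_iY_i]$, $\gamma=\mathbb E[Z_iD_i]$, $\tau=(\delta',\gamma')'$ and
$$
\phi_i=\begin{bmatrix}Z_i(Y_i-Z_i'\delta/2)\\ Z_i(D_i-Z_i'\gamma/2)\end{bmatrix},\qquad \Sigma=\operatorname{Var}(\phi_i).
$$

**Assumption M (Moments).** *For a fixed $\eta>0$, $P$ belongs to the class $\mathcal P$ of laws with $\gamma\neq0$, $\mathbb E\|(Y_i,D_i,Z_i')\|^{4+\eta}\le1/\eta$ and $\Sigma\succeq\eta I$.*

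We do not impose Vestre's strong exogeneity or uniform weakness assumptions, and $\beta$ is unrestricted.

Throughout, $0<\alpha\le1/4$. We write $z_p$ and $\chi^2_{d,p}(\lambda)$ for the $p$-quantiles of the standard normal law and the noncentral chi-squared law $\chi_d^2(\lambda)$, omitting $\lambda$ when it is zero. Matrix norms are operator norms, $e_1$ is the first unit vector, and $\zeta\sim\mathcal N(0,I_d)$.

**Observed moments.** Let $\hat\Sigma_{ZZ}$ be the sample Gram matrix and $\tilde Z_i=\hat\Sigma_{ZZ}^{-1/2}Z_i$. Let $\hat\delta$ and $\hat\gamma$ be the sample means of $\tilde Z_iY_i$ and $\tilde Z_iD_i$, so that $\hat\beta=\hat\gamma'\hat\delta/\hat\gamma'\hat\gamma$ is the TSLS estimator. Let $\hat\Sigma$ be the sample covariance of $\phi_i$, with $(\tilde Z_i,\hat\delta,\hat\gamma)$ in place of $(Z_i,\delta,\gamma)$. The factors $1/2$ account for estimation of the Gram matrix.

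**Lemma AN (Asymptotic Normality).** *Along every sequence $P_n\in\mathcal P$, $\hat\Sigma-\Sigma_n\to_p0$ and $\hat\Sigma^{-1/2}\sqrt n(\hat\tau-\tau_n)\to_d\mathcal N(0,I_{2d})$.*

*Proof.* See Appendix A.2.

**Eigenvalue representation.** Define
$$
\Gamma(\beta_0)=\begin{bmatrix}0&I_d\\ I_d&-2\beta_0I_d\end{bmatrix},\qquad
\Lambda=\hat\Sigma^{1/2}\Gamma(\beta_0)\hat\Sigma^{1/2},\qquad Q=\hat\Sigma^{-1/2}\sqrt n\,\hat\tau,
$$
and let $\mathcal C=\{x:x'\Lambda x=0\}$. We use three statistics:
$$
N=Q'\Lambda Q,\qquad S=\|Q\|^2,\qquad r=\operatorname{sign}(N)\operatorname{dist}(Q,\mathcal C).
$$
Apart from the choice of $\hat\Sigma$, $r^2/d$ is the TLR statistic.

By Sylvester's law of inertia, $\Lambda$ has $d$ positive and $d$ negative eigenvalues. Let $\underline a$ and $\bar a$ be the smallest and largest positive ones. Let $\underline b$ and $\bar b$ be the smallest and largest absolute values of the negative ones. Put
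$$
\underline k=\underline a-\bar b,\qquad \bar k=\bar a-\underline b .
$$

In the *Gaussian model*, $\hat\Sigma=\Sigma$ is known and $\hat\tau\sim\mathcal N(\tau,\Sigma/n)$. Then $Q\sim\mathcal N(q,I_{2d})$ with $q'\Lambda q=2n\|\gamma\|^2(\beta-\beta_0)$. Since $d\ge2$, points with $\gamma\ne0$ are dense in the cone (1). Validity for $\beta=\beta_0$ is therefore the same as validity for $q\in\mathcal C$. We write $\xi=\|q\|^2$.

The *homogeneous model* is the special case that arises as Vestre's weak-instrument limit. After rotation and scaling,
$$
\Lambda=\operatorname{diag}(aI_d,-bI_d),\qquad a=\tfrac{1+\varrho}2,\quad b=\tfrac{1-\varrho}2,\quad |\varrho|<1 .
$$
Here $\underline k=\bar k=\varrho$. Split $Q=(Q_+,Q_-)$ and $q=(q_+,q_-)$ accordingly, and put $S_\pm=\|Q_\pm\|^2$ and $\lambda_\pm=\|q_\pm\|^2$. Then $N=aS_+-bS_-$ and $r=\sqrt{aS_+}-\sqrt{bS_-}$.

Returning to general $\Lambda$, call a $d$-dimensional subspace $L\subset\mathcal C$ *isotropic*.

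**Lemma IS (Isotropic Subspaces).** *Every point of $\mathcal C$ lies in an isotropic subspace. Every isotropic $L$ satisfies $\Lambda L=L^\perp$ and*
$$
\|\Lambda x\|^2\le\bar a\bar b\|x\|^2\quad(x\in L),\qquad
\underline k\|y\|^2\le y'\Lambda y\le\bar k\|y\|^2\quad(y\in L^\perp).
$$

*Proof.* See Appendix A.3.

## 3. On the Size and Power of the Two-Step Test

The two-step test inverts $S$ to obtain a $1-\alpha_1$ interval for $\xi$. We take this interval to be equal-tailed, with endpoints truncated at zero. The critical value is the largest null $(1-\alpha_2)$-quantile over the interval, computed in the homogeneous model, where $\alpha_2=\alpha-\alpha_1$. Vestre (2026) recommends $\alpha_1=10^{-5}$.

That paper uses the OLS sandwich covariance and inserts an estimated Gram matrix into the constraint. With strong instruments and heterogeneous effects, the error in the sample Gram matrix is of first order (Lee, 2018). This is why we changed $\hat\Sigma$.

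**Lemma TS-S (Two-Step Size).** *Let $Z_{i1},Z_{i2},\beta_i$ be fair random signs and $\varepsilon_i\sim\mathcal N(0,1)$, all independent. Let $D_i=Z_{i1}+\beta_iZ_{i2}+\varepsilon_i$ and $Y_i=\beta_iD_i$, so that $\beta=0$. With the OLS sandwich covariance and the sample Gram matrix, $d\cdot\mathrm{TLR}(0)\to_d\frac76\chi^2_1$.*

*Proof.* See Appendix A.4.

This design satisfies relevance and strong exogeneity, and has $\varrho=0$. The two-step critical value tends to $\chi^2_{1,1-\alpha_2}$, so a nominal 5% test with the recommended $\alpha_1$ rejects about 7% of the time.

The second shortcoming arises inside the homogeneous model, where the two-step test is valid.

**Lemma TS-P (Two-Step Power).** *In the homogeneous model let $\varrho=-0.8$, $\alpha=0.05$ and $\alpha_1=10^{-5}$. Let $d\to\infty$ with $\lambda_\pm/\sqrt d\to x_\pm<\infty$, and suppose*
$$
h\equiv(ax_+-bx_-)\big/\sqrt{2(a^2+b^2)}\ge0 .
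$$
*The power of the one-sided two-step test based on $r$ is at most $\Phi(h-2.47)+o(1)$. For any fixed $\alpha_1\in(0,\alpha)$ it is at most $\Phi(h-1.89)+o(1)$.*

*Proof.* See Appendix A.5.

The trimmed test below has limiting power $\Phi(h-z_{0.95})$ along the same sequences. When this equals $0.80$, $\Phi(h-2.47)$ is below $0.51$.

## 4. Conditional Inference on the TSLS Estimand

**Conditional pivots.** For $k\in\mathbb R$, $t\ge0$ and $u\in\mathbb R^d$, define
$$
\psi_{k,t}(u)=\frac{\|ku+te_1\|-t}{k}\quad(k\ne0),\qquad \psi_{0,t}(u)=u_1 .
$$
Unless $k=t=0$, $|\psi_{k,t}(u)|$ is the distance from $u$ to the sphere or hyperplane $\{y:k\|y\|^2+2ty_1=0\}$. The value $\psi=\psi_{k,t}(u)$ satisfies
$$
k\psi^2+2t\psi=k\|u\|^2+2tu_1,\qquad t+k\psi\ge0,\qquad|\psi|\le\|u\| . \tag{2}
$$

**Lemma PV (Pivot Bounds).** *Fix any $Q$ and any isotropic $L$. Let $T$ be the projection of $Q$ on $L$, and $t=\|\Lambda T\|$. Let $u$ be the coordinates of $Q-T$ in an orthonormal basis of $L^\perp$ whose first vector is $\Lambda T/t$, or in any orthonormal basis if $t=0$. Then:*

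1. *$r^2\le\|u\|^2$ and $t^2\le\bar a\bar b\,(S-\|u\|^2)$.*
2. *$\underline k\|u\|^2+2tu_1\le N\le\bar k\|u\|^2+2tu_1$.*
3. *$\min\{\psi_{\underline k,t}(u),0\}\le r\le\max\{\psi_{\bar k,t}(u),0\}$.*

*Proof.* See Appendix A.6.

In the Gaussian model with $q\in L$, $u$ is standard normal given $T$. The only unknown in the conditional laws of these bounds is then $t$.

**The conditional tests.** Define three $(1-\alpha)$-quantiles:

- $c_\alpha(t)$ is that of $\max\{|\psi_{\underline k,t}(\zeta)|,|\psi_{\bar k,t}(\zeta)|\}$;
- $c^+_\alpha(t)$ is that of $\psi_{\bar k,t}(\zeta)$;
- $C_\alpha(k,t)$ is that of $M_{k,t}\equiv k\|\zeta\|^2+2t\zeta_1$.

Also let
$$
m_{k,t}(c)=\max_{0\le x\le c}(kx^2+2tx),\qquad
\bar t=\sqrt{\bar a\bar b\,(S-r^2)},\qquad
\epsilon(t)=\frac{\alpha\,\bar a\bar b}{d(\bar a+\bar b)^2+t^2}\le\frac\alpha8 .
$$

**Definition CT (Conditional TLR Tests).** *Each test accepts if and only if some $t\in[0,\bar t\,]$, called a witness, satisfies its conditions.*

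- *Two-sided test: $|r|\le c_\alpha(t)$ and $-m_{-\underline k,t}(c_\alpha(t))\le N\le m_{\bar k,t}(c_\alpha(t))$.*
- *One-sided test, against $\beta>\beta_0$: $r\le\max\{c_\alpha^+(t),0\}$ and $N\le C_\alpha(\bar k,t)$.*
- *Trimmed test: the one-sided conditions hold with $\alpha-\epsilon(t)$ in place of $\alpha$, and $t^2\le\bar a\bar b\,(S-\chi^2_{d,\epsilon(t)})$.*

Replacing $\Lambda$ by $-\Lambda$ gives tests against $\beta<\beta_0$. Each test needs only a one-dimensional search, whatever $d$ is. The first two, which we call the basic tests, spend no part of the level on a first step. The third is designed for large $d$.

**Proposition UV (Uniform Validity).** *Each test in Definition CT has the following properties.*

1. *In the Gaussian model, it rejects with probability at most $\alpha$ for every $d\ge2$, every $\Sigma\succ0$, every $\beta_0$ and every $q\in\mathcal C$.*
2. *For fixed $d$, $\ \limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\text{the test rejects }\beta(P)\big)\le\alpha$.*

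*Proof.* See Appendix A.7.

In the homogeneous model the search can be carried out analytically.

**Proposition CF (Closed Form).** *In the homogeneous model with $\varrho\neq0$, let*
$$
R^2=\frac{1-\varrho^2}{4\varrho^2}\,(S-r^2),\qquad X_R=\operatorname{sign}(\varrho)\Big(\sqrt{\chi^2_d(R^2)}-R\Big),
$$
*where $R\ge0$ is held at its observed value. For $\varrho=0$ let $X_R$ be standard normal. The two-sided test rejects if and only if $|r|$ exceeds the $(1-\alpha)$-quantile of $|X_R|$. The one-sided test rejects if and only if $r$ exceeds the $(1-\alpha)$-quantile of $X_R$.*

*Proof.* See Appendix A.8.

The quantity $S-r^2$ is the restricted maximum likelihood estimate of $\xi$. It is inconsistent under weak instruments, yet it can be plugged in without adjusting the level.

**Power for every covariance matrix.** The first part of the next result shows that the two-sided test rejects whenever the projection test with critical value $\chi^2_{2d,1-\alpha}$ does. The second shows, among other things, that the basic tests have size exactly $\alpha$.

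**Proposition SS (Strong Signal).** *Fix $d$.*

1. *The two-sided test rejects whenever $r^2>\chi^2_{d,1-\alpha}$. So does the one-sided test if also $r>0$.*
2. *In the Gaussian model, take any sequence with $q'\Lambda q\ge0$ and $\|\Lambda q\|/\|\Lambda\|\to\infty$, and let $\Delta=\operatorname{dist}(q,\mathcal C)$. No level-$\alpha$ test has power above $\Phi(\Delta-z_{1-\alpha})$, and the one-sided test attains this bound up to $o(1)$. The two-sided test has power $\mathbb P(|\mathcal N(\Delta,1)|>z_{1-\alpha/2})+o(1)$.*
3. *Fix $P\in\mathcal P$ and let $\beta_0=\beta+O(n^{-1/2})$. With probability tending to one, each basic test agrees with the corresponding $t$-test based on $\hat\beta$ and the delta-method standard error from $\hat\Sigma$.*

*Proof.* See Appendix A.9.

With weak instruments, a valid confidence set must sometimes be unbounded. Let $\Sigma_\gamma$ be the lower right block of $\Sigma$, and put $\hat F=n\hat\gamma'\hat\Sigma_\gamma^{-1}\hat\gamma/d$ and $\mu^2=n\gamma'\Sigma_\gamma^{-1}\gamma$.

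**Proposition BC (Bounded Confidence Sets).** *The set obtained by inverting the two-sided test is bounded if $d\hat F>\chi^2_{d,1-\alpha}$, and unbounded if $d\hat F<\chi^2_{d,1-\alpha}$. In the Gaussian model it is therefore bounded with probability*
$$
\mathbb P\big(\chi^2_d(\mu^2)>\chi^2_{d,1-\alpha}\big). \tag{3}
$$
*For any $\Sigma\succ0$ and $\mu^2>0$, no confidence set with coverage at least $1-\alpha$ is bounded with probability above (3) at all $\tau$ having that value of $\mu^2$.*

*Proof.* See Appendix A.10.

**The power envelope.** In the homogeneous model, the testing problem is invariant to separate orthogonal transformations of $Q_+$ and $Q_-$. Let $\pi^*(d,\varrho,q)$ be the supremum, over all level-$\alpha$ tests, of power averaged uniformly over the orbit of $q$. It bounds the power of every valid test that depends only on $(S_+,S_-)$. This includes the raw, signed and recentered tests of Vestre (2026), with any first step.

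**Proposition PE (Power Envelope).** *In the homogeneous model, let $\pi(d,\varrho,q)$ be the power of the trimmed test, and let $v=\xi+d/(1-\varrho^2)$. Then*
$$
\lim_{V\to\infty}\ \sup\big\{\pi^*(d,\varrho,q)-\pi(d,\varrho,q):\ d\ge2,\ |\varrho|<1,\ q'\Lambda q\ge0,\ v\ge V\big\}=0 .
$$
*The same holds for the basic one-sided test if $v\ge V$ is replaced by $v/d\ge V$.*

*Proof.* See Appendix A.11.

The set $\{v\le V\}$ is compact in $(d,\varrho,\xi)$. Outside a large enough compact set, then, no valid invariant test improves on the trimmed test by more than a prescribed amount. This includes the case of a fixed number of weak instruments with $|\varrho|\to1$, where the limit experiment is not normal. Taking $q'\Lambda q=0$ shows that the null rejection probability tends to $\alpha$ whenever $v\to\infty$.

## 5. Conclusion

The TLR statistic supports valid inference on the TSLS estimand for any covariance matrix, with no pretest. The conditional test is efficient under a strong signal and has the best worst-case probability of a bounded confidence set. With Kronecker covariance, its trimmed version is asymptotically optimal along every sequence that leaves the compact subsets of the parameter space. Optimal power at moderate $(d,\varrho,\xi)$ is not settled here. Neither is the case of many instruments with widely dispersed eigenvalues, where the bounds in Lemma IS can be conservative.

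## Appendix A. Proofs

### A.1 Preliminaries

**(a) Distance to the cone.** For any $Q$,
$$
\big|N-2r\|\Lambda Q\|\big|\le\|\Lambda\|r^2 . \tag{4}
$$
By symmetry take $N>0$. If $Q-y$ is a nearest point of $\mathcal C$, then $N=2y'\Lambda Q-y'\Lambda y\le2r\|\Lambda Q\|+\|\Lambda\|r^2$. The quadratic form is nonnegative on the ball of radius $r$ about $Q$. Evaluating it at $Q-r\Lambda Q/\|\Lambda Q\|$ gives the other inequality.

**(b) Continuity.** The function $\psi_{k,t}(u)$ depends only on $(u_1,\|u\|)$ and on $\kappa=k/t\in[-\infty,\infty]$, with $0/0=0$. It equals
$$
\frac{\kappa\|u\|^2+2u_1}{1+\|\kappa u+e_1\|}\quad(|\kappa|<\infty),\qquad
\operatorname{sign}(\kappa)\|u+e_1/\kappa\|-1/\kappa\quad(\kappa\ne0),
$$
so it is jointly continuous in $(\kappa,u)$. Its level sets have Lebesgue measure zero. The variables defining $c_\alpha$ and $c_\alpha^+$ therefore have atomless laws whose supports are intervals. Hence these quantiles are continuous in $(\underline k/t,\bar k/t,\alpha)$.

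When both ratios tend to zero, $c_\alpha\to z_{1-\alpha/2}$ and $c_\alpha^+\to z_{1-\alpha}$. When they diverge, $c_\alpha^2\to\chi^2_{d,1-\alpha}$. By (2), neither critical value ever exceeds $(\chi^2_{d,1-\alpha})^{1/2}$.

**(c) Noncentral densities.** Let $f_{d,\lambda}$ and $F_{d,\lambda}$ be the density and distribution function of $\chi^2_d(\lambda)$. The Poisson mixture representation gives
$$
\partial_\lambda f_{d,\lambda}=\tfrac12(f_{d+2,\lambda}-f_{d,\lambda}),\qquad \partial_\lambda F_{d,\lambda}=-f_{d+2,\lambda}.
$$
Amos (1974) shows that the modified Bessel functions satisfy, for $p\ge0$ and $w>0$,
$$
\frac{w}{p+1+\sqrt{w^2+(p+1)^2}}\le\frac{I_{p+1}(w)}{I_p(w)}\le\frac{w}{p+\frac12+\sqrt{w^2+(p+\frac12)^2}} .
$$
For $x>0$, the ratio $g=f_{d+2,\lambda}(x)/f_{d,\lambda}(x)$ equals $\sqrt{x/\lambda}\,I_{d/2}(\sqrt{\lambda x})/I_{d/2-1}(\sqrt{\lambda x})$, or $x/d$ if $\lambda=0$. Thus $\lambda g^2+\nu g=x$ for some $\nu\in[d-1,d]$, which rearranges to
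$$
g-1=\frac{x-\lambda-\nu}{\lambda(g+1)+\nu}. \tag{5}
$$

**(d) Monotone quantiles.** We claim that $C_\alpha(k,t)$ is nondecreasing in $t$. This is clear for $k=0$, and by scaling it remains to treat $k=\pm1$.

Both $M_{1,t}$ and $-M_{-1,t}$ have the law of $\chi_d^2(\lambda)-\lambda$ with $\lambda=t^2$. Let $H(\lambda,y)=\mathbb P(\chi^2_d(\lambda)-\lambda>y)$. Where $x=\lambda+y>0$, we have $\partial_\lambda H=(g-1)f_{d,\lambda}(x)$. Elsewhere $H=1$. By (5),
$$
H(\cdot,y)\text{ is nondecreasing for }y\ge d\text{ and nonincreasing for }y\le d-1 . \tag{6}
$$

Both $\mathbb P(\chi_d^2>d)$ and $\mathbb P(\chi^2_d\le d-1)$ exceed $1/4$. For $d=2$ they equal $e^{-1}$ and $1-e^{-1/2}$. For $d\ge3$, the median lies in $[d-1,d]$ (Chen and Rubin, 1986), and the density is bounded by the maximum of the $\chi_3^2$ density, which is below $1/4$.

By (6), it follows that $C_\alpha(1,t)\ge d$ and $-C_\alpha(-1,t)\le d-1$ for all $t$. Applying (6) again, at $y=C_\alpha(1,t)$ and at $y=-C_\alpha(-1,t)$, proves the claim.

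**(e) Normal limits.** For a standard normal vector $X$ of any dimension and symmetric $A$ with $\|A\|\le1$, the variable $X'AX+2y'X$ has variance $s^2=2\operatorname{tr}A^2+4\|y\|^2$. Its cumulant of order $j\ge3$ is $2^{j-1}(j-1)!\,(\operatorname{tr}A^j+jy'A^{j-2}y)=O(s^2)$. After standardization it is therefore asymptotically normal whenever $s\to\infty$.

### A.2 Proof of Lemma AN

Replacing $Z_i$ by $AZ_i$ multiplies every $\tilde Z_i$ by the orthogonal matrix $O=(A\hat\Sigma_{ZZ}A')^{-1/2}A\hat\Sigma_{ZZ}^{1/2}$. Since $I_2\otimes O$ commutes with $\Gamma(\beta_0)$, this changes neither $(N,S,r)$ nor the eigenvalues of $\Lambda$. This justifies the normalization.

Under it, $\hat\Sigma_{ZZ}^{-1/2}=I-\frac12(\hat\Sigma_{ZZ}-I)+O_p(n^{-1})$ and $\tau_n$ is bounded. Hence
$$
\hat\tau-\tau_n=n^{-1}\sum_i(\phi_i-\mathbb E\phi_i)+O_p(n^{-1}).
$$
The $\phi_i$ have bounded moments of order $2+\eta/2$, so Lyapunov's theorem applies. The matrix $\hat\Sigma$ is a polynomial in $\hat\Sigma_{ZZ}^{-1/2}$, $\hat\tau$ and sample moments of order at most four. Each of these differs from its bounded population value by $o_p(1)$. Both claims follow because $\Sigma_n\succeq\eta I$. ∎

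### A.3 Proof of Lemma IS

In an eigenbasis, $\Lambda=\operatorname{diag}(A,-B)$ with $A,B\succ0$. If $q\in\mathcal C$, then $\|A^{1/2}q_+\|=\|B^{1/2}q_-\|$. Some orthogonal $O$ therefore satisfies $OA^{1/2}q_+=B^{1/2}q_-$. The subspace $\{x:OA^{1/2}x_+=B^{1/2}x_-\}$ is isotropic and contains $q$.

For any isotropic $L$, polarization gives $\Lambda L\subset L^\perp$, and the dimensions agree. Checking each eigenvalue shows that
$$
(\Lambda-\bar aI)(\Lambda+\bar bI)\preceq0,\qquad
\Lambda^{-1}(\Lambda-\bar aI)(\Lambda+\underline bI)=\Lambda-\bar kI-\bar a\underline b\,\Lambda^{-1}\preceq0 .
$$
For $x\in L$, the first inequality gives $\|\Lambda x\|^2\le\bar a\bar b\|x\|^2$. Any $y\in L^\perp$ equals $\Lambda x$ with $x\in L$, so $y'\Lambda^{-1}y=0$. The second inequality then gives $y'\Lambda y\le\bar k\|y\|^2$. Applying this to $-\Lambda$ gives the lower bound. ∎

### A.4 Proof of Lemma TS-S

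Here $\gamma=(1,0)'$ and $\delta=(0,1)'$. The reduced-form and first-stage residuals are $W_i=\beta_i(Z_{i1}+\varepsilon_i)$ and $V_i=\beta_iZ_{i2}+\varepsilon_i$. The sandwich covariance is nonsingular, because the four entries of $(Z_iW_i,Z_iV_i)$ contain orthonormal terms in $\varepsilon_i$ that are orthogonal to the remaining terms.

The signed root is $O_p(1)$, since subtracting $\hat\beta$ times the first stage from the reduced form satisfies the constraint. By (4), it equals $\sqrt n\,\hat\gamma'\hat\delta/s+o_p(1)$, where
$$
s^2=\operatorname{Var}(Z_{i1}W_i+Z_{i2}V_i)=\operatorname{Var}(2\beta_i+\beta_i\varepsilon_iZ_{i1}+\varepsilon_iZ_{i2})=6 .
$$
By the expansion in Appendix A.2, $\sqrt n\,\hat\gamma'\hat\delta$ is asymptotically centered normal with variance $\operatorname{Var}(Z_{i1}W_i+Z_{i2}V_i+Z_{i1}Z_{i2})=7$. ∎

### A.5 Proof of Lemma TS-P

The variables $(S_\pm-d)/\sqrt d$ converge to independent $G_\pm\sim\mathcal N(x_\pm,2)$. By the delta method,
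$$
r-(\sqrt a-\sqrt b)\sqrt d\to_d(\sqrt a\,G_+-\sqrt b\,G_-)/2 .
$$
Under a null with $\xi/\sqrt d\to x$, we have $(x_+,x_-)=(bx,ax)$. The limit is then $\mathcal N(wx/2,1/2)$, where $w=\sqrt{ab}(\sqrt b-\sqrt a)>0$. The centered null quantile therefore tends to $(wx+\sqrt2z_{1-\alpha_2})/2$, locally uniformly in $x$.

The upper endpoint of the first-step interval, divided by $\sqrt d$, converges jointly to $\max\{G_++G_-+2z_{1-\alpha_1/2},0\}$. The critical value is at least the quantile at that endpoint. The limit superior of the power is thus at most the probability that
$$
\sqrt a\,G_+-\sqrt b\,G_-\ge w(G_++G_-+2z_{1-\alpha_1/2})+\sqrt2z_{1-\alpha_2}.
$$
Now $\sqrt a-w=a(\sqrt a+\sqrt b)$ and $\sqrt b+w=b(\sqrt a+\sqrt b)$. This probability is therefore $\Phi(h-z^*)$, with
$$
z^*=\frac{z_{1-\alpha_2}+\sqrt2\,w\,z_{1-\alpha_1/2}}{(\sqrt a+\sqrt b)\sqrt{a^2+b^2}} .
$$
For $(a,b)=(0.1,0.9)$, $\sqrt2w\approx0.2683$ and the denominator is approximately $1.1454$. With $\alpha_1=10^{-5}$ we have $z_{1-\alpha_1/2}>4.417$, so $z^*>2.47$. In general $z_{1-\alpha_2}\ge z_{0.95}$ and $z_{1-\alpha_1/2}\ge z_{0.975}$, so $z^*>1.89$. ∎

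### A.6 Proof of Lemma PV

Since $T\in\mathcal C$, we have $|r|\le\|u\|$. Lemma IS and $\|T\|^2=S-\|u\|^2$ give the rest of part 1.

Identify $L^\perp$ with $\mathbb R^d$ through the chosen basis. For $y\in L^\perp$,
$$
(T+y)'\Lambda(T+y)=y'\Lambda y+2ty_1 . \tag{7}
$$
Taking $y=u$ and applying Lemma IS gives part 2.

For part 3, suppose $N>0$ and let $\psi=\psi_{\bar k,t}(u)$. By part 2 and (2), $\psi(2t+\bar k\psi)>0$ and $2t+\bar k\psi\ge0$. Hence $\psi>0$ and $(\bar k,t)\ne(0,0)$. There is thus a point $y$ at distance $\psi$ from $u$ with $\bar k\|y\|^2+2ty_1=0$. By (7) and Lemma IS, the quadratic form is nonpositive at $T+y$. The segment from $Q$ to $T+y$ therefore meets $\mathcal C$, and $0<r\le\psi$. The case $N<0$ is symmetric, and $N=0$ is trivial. ∎

### A.7 Proof of Proposition UV

**A deterministic implication.** Let $(t,u)$ come from any isotropic $L$, as in Lemma PV. We claim that rejection by the two-sided, one-sided and trimmed test implies, respectively,
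$$
\begin{gathered}
\max\{|\psi_{\underline k,t}(u)|,|\psi_{\bar k,t}(u)|\}>c_\alpha(t);\qquad \psi_{\bar k,t}(u)>c^+_\alpha(t);\\
\psi_{\bar k,t}(u)>c^+_{\alpha-\epsilon(t)}(t)\ \text{ or }\ \|u\|^2<\chi^2_{d,\epsilon(t)} .
\end{gathered}\tag{8}
$$
We show that otherwise $t$ is a witness. By Lemma PV, $t\le\bar t$ and the conditions on $r$ hold.

For the two-sided test, Lemma PV and (2) give $N\le\psi(2t+\bar k\psi)$ with $\psi=\psi_{\bar k,t}(u)$. This bound is nonpositive if $\psi<0$, and at most $m_{\bar k,t}(c_\alpha(t))$ if $0\le\psi\le c_\alpha(t)$. As $m_{\bar k,t}\ge0$, the upper condition on $N$ holds in both cases. The lower condition is symmetric.

For the one-sided test, $x\mapsto\bar kx^2+2tx$ is nondecreasing on the interval $\{x:t+\bar kx\ge0\}$, which contains the range of $\psi_{\bar k,t}$. By (2) it maps $c_\alpha^+(t)$ to $C_\alpha(\bar k,t)$, so $N\le C_\alpha(\bar k,t)$. For the trimmed test, the additional condition follows from part 1 of Lemma PV.

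**Gaussian model.** Choose a nonrandom isotropic $L$ containing $q$. Then $Q-T$ is standard normal on $L^\perp$ and independent of $T$. Given $T$, $t$ is fixed and $u\sim\mathcal N(0,I_d)$. Each event in (8) thus has conditional probability at most $\alpha$.

**Uniformity.** Take any sequence $P_n\in\mathcal P$, with $\beta_n=\beta(P_n)$. It suffices to prove the bound along a further subsequence of any given subsequence. The tests are invariant to positive scaling of $\Lambda$, so we work with $\Gamma_n=\Gamma(\beta_n)/\|\Gamma(\beta_n)\|$.

By Lemma IS, choose $B_n$ whose orthonormal columns span a subspace that contains $\tau_n$ and is isotropic for $\Gamma_n$. Put
$$
x_n=\sqrt n\,\Gamma_n\tau_n,\qquad G_n=\Gamma_nB_n,\qquad \ell_n=\|x_n\|+\|G_n\|>0 .
$$
Pass to a subsequence along which $(\Gamma_n,B_n,\Sigma_n)\to(\Gamma_*,B_*,\Sigma_*)$, $\ell_n\to\ell\in[0,\infty]$ and $(x_n,G_n)/\ell_n\to(x,G)\ne0$.

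Apply (8) with $L_n=\hat\Sigma^{-1/2}\operatorname{span}(B_n)$, which is isotropic for $\Lambda$. Let $E_n=\hat\Sigma^{-1/2}\sqrt n(\hat\tau-\tau_n)$, and write its projection on $L_n$ as $\hat\Sigma^{-1/2}B_nw_n$. Then $Q-T$ is the projection of $E_n$ on $L_n^\perp$, and
$$
\Lambda T=\hat\Sigma^{1/2}(x_n+G_nw_n).
$$
Let $L_*=\Sigma_*^{-1/2}\operatorname{span}(B_*)$. By Lemma AN, $(Q-T,w_n)\to_d(E^\perp,w)$. Here $E^\perp$ is standard normal on $L_*^\perp$, and $w$ is an independent nonsingular normal vector. Hence, jointly,
$$
\Lambda T/\ell_n\to_d y\equiv\Sigma_*^{1/2}(x+Gw).
$$
Almost surely $y\neq0$ and $y\in L_*^\perp$. It follows that $(u_1,\|u\|)$ converges jointly to a pair that has the law of $(\zeta_1,\|\zeta\|)$ and is independent of $y$.

The ordered eigenvalues of $\Lambda$ converge in probability to those of $\Lambda_*=\Sigma_*^{1/2}\Gamma_*\Sigma_*^{1/2}\ne0$. So $\underline k$ and $\bar k$ have constant limits. If $\ell=0$, then $\Gamma_*B_*=0$. This forces $|\beta_n|\to\infty$, so $\Lambda_*$ is semidefinite of rank $d$ and both limits are nonzero. The indeterminate form $0/0$ therefore never arises in $\underline k/\ell_n$ or $\bar k/\ell_n$.

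Since $t/\ell_n\to_d\|y\|$, the vector $(\underline k/t,\bar k/t,\epsilon(t))$ converges jointly, in $[-\infty,\infty]^2\times[0,\alpha/8]$, to a function of $y$. By A.1(b), the events in (8) with weak inequalities are closed sets in these variables and $(u_1,\|u\|)$. Under the limit law each has probability at most $\alpha$ given $y$. The portmanteau theorem completes the proof. ∎

### A.8 Proof of Proposition CF

Direct calculation gives $\bar t=b\sqrt{aS_+}+a\sqrt{bS_-}$, and hence
$$
N=\varrho r^2+2\bar t r,\qquad \bar t+\varrho r=a\sqrt{aS_+}+b\sqrt{bS_-}\ge0 . \tag{9}
$$
Also, $\psi_{\varrho,\bar t}(\zeta)$ has the law of $X_R$. If $\varrho=\bar t=0$, then $Q=0$ and both tests accept, as claimed. Otherwise $x\mapsto\varrho x^2+2\bar tx$ is strictly increasing on $\{x:\bar t+\varrho x\ge0\}$.

**One-sided test.** If $r\le c^+_\alpha(\bar t)$, then $\bar t$ is a witness by (9). If not, then $N>C_\alpha(\varrho,\bar t)\ge C_\alpha(\varrho,t)$ for every $t\le\bar t$, by A.1(d).

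**Two-sided test.** If $|r|\le c_\alpha(\bar t)$, then $\bar t$ is a witness. If not, (9) gives $N>m^+(\bar t)$ or $N<-m^-(\bar t)$, where $m^\pm(t)=m_{\pm\varrho,t}(c_\alpha(t))$. It thus suffices to show that $m^+$ and $m^-$ are nondecreasing. This is clear if $\varrho=0$. Otherwise, multiply $\Lambda$ by $1/\varrho$, so that $\underline k=\bar k=1$.

Let $t<t'$, with critical values $c$ and $c'$. Then $m^+(t)=c^2+2tc\ge C_\alpha(1,t)\ge d$. Suppose that $m^+(t')<m^+(t)$. Then $c'<c$, and (6) gives
$$
\mathbb P\big(M_{1,t'}>m^+(t')\big)>\mathbb P\big(M_{1,t'}>m^+(t)\big)\ge\mathbb P\big(M_{1,t}>m^+(t)\big).
$$
That is, $\mathbb P(\psi_{1,t'}>c')>\mathbb P(\psi_{1,t}>c)$. The triangle inequality gives $\psi_{1,t'}\le\psi_{1,t}$, so also $\mathbb P(\psi_{1,t'}<-c')\ge\mathbb P(\psi_{1,t}<-c)$. Adding the two yields $\alpha>\alpha$. Hence $m^+$ is nondecreasing.

Finally, $m^-(t)=\max_{0\le s\le1}(2tcs-c^2s^2)$. If $c'\ge c$, then $m^-(t')\ge m^-(t)$ directly from the definition of $m_{-1,t}$. If $c'<c$, then $m^+(t')\ge m^+(t)$ implies $t'c'\ge tc$, and the same conclusion follows. ∎

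### A.9 Proof of Proposition SS

Part 1 follows from the bound on the critical values in A.1(b).

For the other parts, normalize $\|\Lambda\|=1$, so that $|\underline k|,|\bar k|\le1$. Consider a deterministic sequence with $\|\Lambda Q\|\to\infty$ and $r\to r_0\in\mathbb R$.

Suppose $|r_0|>z_{1-\alpha/2}$. Witnesses for the two-sided test cannot diverge along a subsequence, since then $c_\alpha(t)\to z_{1-\alpha/2}$. They cannot stay bounded along a subsequence either, since $|N|\to\infty$ by (4). So the test eventually rejects. Likewise, the one-sided test eventually rejects if $r_0>z_{1-\alpha}$.

For the converse, take an isotropic $L$ through a nearest point $p$ of $\mathcal C$. Then $T=p$, $\|u\|=|r|$ and $t=\|\Lambda p\|\to\infty$. By (2) and (8), the two-sided test eventually accepts if $|r_0|<z_{1-\alpha/2}$. If $r_0<z_{1-\alpha}$, the one-sided test eventually accepts. For $r\ge0$ this follows in the same way. For $r<0$, $t$ is a witness because $N<0\le C_\alpha(\bar k,t)$.

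Consequently, if $\|\Lambda Q\|/\|\Lambda\|\to_p\infty$ and $r$ has a continuous limit law, then with probability tending to one each basic test agrees with the rule that compares $r$ to normal quantiles.

**Part 2.** The upper bound is the Neyman–Pearson power against a nearest null point. Pass to a subsequence along which $\Delta$ converges in $[0,\infty]$, and note that $|r-\Delta|\le\|Q-q\|$. If $\Delta\to\infty$, part 1 gives power tending to one. Otherwise, (4) applied at $Q$ and at $q$ gives
$$
r=\Delta+(Q-q)'\Lambda q/\|\Lambda q\|+o_p(1),
$$
and the claim follows.

**Part 3.** Here $\|\Lambda Q\|/\|\Lambda\|$ is of order $\sqrt n$. The point $(\hat\delta-(\hat\beta-\beta_0)\hat\gamma,\hat\gamma)$ satisfies (1), so $r=O_p(1)$. By (4),
$$
r=\frac{\sqrt n\,(\hat\beta-\beta_0)\,\|\hat\gamma\|^2}{\|\hat\Sigma^{1/2}\Gamma(\beta_0)\hat\tau\|}+o_p(1).
$$
The gradient of $\beta$ in $\tau$ is $\Gamma(\beta)\tau/\|\gamma\|^2$. So $r$ differs from the $t$-statistic by $o_p(1)$, and its subsequential limits are normal with unit variance. ∎

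### A.10 Proof of Proposition BC

Fix the data and let $|\beta_0|\to\infty$. The subspace $L=\hat\Sigma^{-1/2}\{\tau:\gamma=0\}$ is isotropic for every $\beta_0$, and its squared distance from $Q$ is $d\hat F$. Nearest points of $\mathcal C$ are therefore bounded. In the original coordinates they satisfy $\|\gamma\|^2=\gamma'\delta/\beta_0$, so their limit points lie in $L$. Hence $r^2\to d\hat F$, as in Vestre (2026, Lemma UC). If $d\hat F>\chi^2_{d,1-\alpha}$, part 1 of Proposition SS shows that the set is bounded.

For this $L$, $t$ does not depend on $\beta_0$, while $|\underline k|,|\bar k|\to\infty$. Thus $c_\alpha(t)^2\to\chi^2_{d,1-\alpha}$. If $\|u\|^2=d\hat F<\chi^2_{d,1-\alpha}$, then (2) and (8) show that the test accepts for all large $|\beta_0|$.

Now let $\mathcal I$ be any valid confidence set in the Gaussian model. The points $\tau_j=(e_1/j,e_1/j^2)$ have estimand $j$, and their laws converge in total variation to the law at $\tau=0$. By Fatou's lemma,
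$$
\mathbb P_0(\mathcal I\text{ bounded})\le\liminf_j\mathbb P_0(j\notin\mathcal I)\le\alpha .
$$
Boundedness is thus a level-$\alpha$ test of $\tau=0$.

Consider the mixture alternative $\tau=\Sigma\,(0',\gamma'\Sigma_\gamma^{-1})'$, with $\sqrt n\,\Sigma_\gamma^{-1/2}\gamma$ uniform on the sphere of radius $\mu$. Its likelihood ratio against $\tau=0$ is the average of $\exp(n\hat\gamma'\Sigma_\gamma^{-1}\gamma-\mu^2/2)$, an increasing function of $\hat F$. By the Neyman–Pearson lemma, the average probability that $\mathcal I$ is bounded is at most (3). ∎

### A.11 Proof of Proposition PE

We treat both tests together, setting $\epsilon\equiv0$ and $\chi^2_{d,0}=0$ for the basic test. Take any sequence with $v\to\infty$, or with $v/d\to\infty$ for the basic test. It suffices to find a subsequence along which $\limsup(\pi^*-\pi)\le0$.

Averaging a valid test over the group gives a valid test based on $(S_+,S_-)$. So $\pi^*$ is at most the Neyman–Pearson power based on $(S_+,S_-)$ against any single null point.

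Put $\theta=q'\Lambda q=a\lambda_+-b\lambda_-$ and
$$
\sigma^2=2d(a^2+b^2)+4ab\,\xi=2d\varrho^2+4ab(d+\xi).
$$
Then $d\le4ab\,v\le\sigma^2\le8ab\,v$, so $ab/\sigma^2\to0$. The statistic $N$ has mean $\varrho d+\theta$ and variance $\sigma^2+4\varrho\theta$. The variable $M_{\varrho,t}$ has mean $\varrho d$ and variance $s^2(t)\equiv2d\varrho^2+4t^2$.

**Step 1: the possible witnesses.** Every witness lies in $\mathcal T=\{t\ge0:t^2\le ab(S-\chi^2_{d,\epsilon(t)})\}$. The test therefore rejects if
$$
N>\hat C\equiv\sup_{t\in\mathcal T}C_{\alpha-\epsilon(t)}(\varrho,t).
$$
We have $\mathbb ES=2d+\xi$ and $\operatorname{Var}(abS)=4a^2b^2(d+\xi)\le ab\,\sigma^2=o(\sigma^4)$. Hence, uniformly on $\mathcal T$,
$$
s^2(t)\le\sigma^2+o_p(\sigma^2)+4ab\,(d-\chi^2_{d,\epsilon(t)}).
$$
For the basic test, the last term is at most $\sigma^2d/v=o(\sigma^2)$.

For the trimmed test, $1/\epsilon(t)\le(d+abS)/(\alpha ab)=O_p(v)$ on $\mathcal T$. Laurent and Massart (2000) show that $\mathbb P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$ for $x>0$. Since $d\le v$, the last term is at most $(\sigma^2/v)\,O_p(\sqrt{v\log v})=o_p(\sigma^2)$. In both cases,
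$$
\sup_{t\in\mathcal T}s(t)\le\sigma(1+o_p(1)). \tag{10}
$$

Chebyshev's inequality gives
$$
C_{\alpha-\epsilon(t)}(\varrho,t)\le\varrho d+s(t)\sqrt{2/\alpha}. \tag{11}
$$
If $\theta/\sigma\to\infty$, then $N-\varrho d=\theta(1+o_p(1))$, and $\pi\to1$ by (10) and (11). We may therefore assume that $\theta/\sigma\to h<\infty$, and that $\sigma$ either diverges or is bounded.

**Step 2: power when $\sigma\to\infty$.** On $\{t:s(t)\le\sqrt\sigma\}$, the bound (11) is $\varrho d+o(\sigma)$. Elsewhere $\epsilon(t)\le\alpha/s^2(t)\to0$, and A.1(e) gives, uniformly,
$$
C_{\alpha-\epsilon(t)}(\varrho,t)=\varrho d+s(t)(z_{1-\alpha}+o(1)).
$$
By (10), $\hat C\le\varrho d+\sigma(z_{1-\alpha}+o_p(1))$. Also $(N-\varrho d)/\sigma\to_d\mathcal N(h,1)$ by A.1(e). Thus $\liminf\pi\ge\Phi(h-z_{1-\alpha})$.

**Step 3: the envelope when $\sigma\to\infty$.** Let $\omega_\pm^2=2d+4\lambda_\pm$ and $\omega^2=a^2\omega_+^2+b^2\omega_-^2=\operatorname{Var}N$, so that $\omega/\sigma\to1$. Define
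$$
\lambda_+^0=\lambda_+-a\omega_+^2\theta/\omega^2,\qquad \lambda_-^0=\lambda_-+b\omega_-^2\theta/\omega^2 .
$$
Then $a\lambda_+^0=b\lambda^0_-\ge0$, so this is a null point. Along a subsequence, $(\lambda_\pm-\lambda_\pm^0)/\omega_\pm\to h_\pm$ with $h_+^2+h_-^2=h^2$, and each $\omega_\pm$ is either bounded or divergent.

If $\omega_\pm$ is bounded, then $d$ and $\lambda_\pm$ are bounded and $\lambda_\pm-\lambda_\pm^0\to0$. So $h_\pm=0$, and the log likelihood ratio of $S_\pm$ is $o_p(1)$.

Suppose instead that $\omega_\pm\to\infty$, and work under the null point. Uniformly over $\lambda$ between $\lambda^0_\pm$ and $\lambda_\pm$, we have $S_\pm-\lambda-d=O_p(\omega_\pm)$ and $(2d+4\lambda)/\omega_\pm^2\to1$. The denominator in (5) is at least $\lambda+d/2$, so $g\to_p1$. Using (5) again,
$$
\partial_\lambda\log f_{d,\lambda}(S_\pm)=\frac{g-1}2=\frac{S_\pm-\lambda-d}{\omega_\pm^2}+o_p(1/\omega_\pm).
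$$
Integrating over $\lambda$, the log likelihood ratio is
$$
h_\pm\,\frac{S_\pm-\lambda_\pm^0-d}{\omega_\pm}-\frac{h_\pm^2}2+o_p(1).
$$
By independence and A.1(e), the total log likelihood ratio tends to $\mathcal N(-h^2/2,h^2)$. The Neyman–Pearson power therefore tends to $\Phi(h-z_{1-\alpha})$, which matches Step 2.

**Step 4: bounded $\sigma$.** Now $ab\to0$. Along a subsequence, $d$ is constant, $ab\,\xi\to\lambda_0<\infty$, $\theta\to\theta_0<\infty$ and $\varrho\to\pm1$. Moreover $abS\to_p\lambda_0$ and $\epsilon(t)\le\epsilon(0)\to0$. By A.1(d),
$$
\hat C\le C_{\alpha-\epsilon(0)}\big(\varrho,\sqrt{abS}\big)\to_pC_\alpha\big(\pm1,\sqrt{\lambda_0}\big).
$$
Note that $\lambda_+=b\xi+\theta$ and $\lambda_-=a\xi-\theta$.

If $\varrho\to1$, then $bS_-\to_p\lambda_0$ and $N+\lambda_0\to_d\chi^2_d(\lambda_0+\theta_0)$. Hence
$$
\liminf\pi\ge\mathbb P\big(\chi_d^2(\lambda_0+\theta_0)>\chi^2_{d,1-\alpha}(\lambda_0)\big).
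$$
Take the null point $(b\lambda_-/a,\lambda_-)$, whose first coordinate tends to $\lambda_0$. The noncentral chi-squared family has monotone likelihood ratio, so the most powerful test rejects for large $S_+$. Its power tends to the probability just displayed.

If $\varrho\to-1$, then $aS_+\to_p\lambda_0$ and $\lambda_0-N\to_d\chi_d^2(\lambda_0-\theta_0)$. Hence
$$
\liminf\pi\ge\mathbb P\big(\chi_d^2(\lambda_0-\theta_0)<\chi^2_{d,\alpha}(\lambda_0)\big).
$$
Against the null point $(\lambda_+,a\lambda_+/b)$, the most powerful test rejects for small $S_-$, and its power tends to this probability. ∎
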